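\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\R{\mathcal{R}}
\def\Y{\mathcal{Y}}
\def\bal{\textup{bal}}
\def\spr{\textup{sp}}
\def\In{\textup{In}}
\def\Table{\textup{Table}}

\begin{document}

\title{Proportionality by Item Deletion\\ for Any Fixed Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Item Deletion for Any Fixed Number of Agents}
\institute{}
\maketitle

\begin{abstract}
In \textsc{Proportionality by Item Deletion (PID)}, each of $n$ agents ranks $m$ indivisible items strictly, and we must decide whether at most $k$ items can be removed so that the rest can be allocated proportionally. Dorn, de Haan, and Schlotter solved PID in polynomial time for three agents and left every larger constant open. Our main result is an algorithm that solves PID in $(n+k)^{O(n^2)}m^{9/2}$ time. Thus PID is polynomial-time solvable for every fixed number of agents, and fixed-parameter tractable with the combined parameter $(n,k)$. On the negative side, we show that PID is $\mathsf{W}[t]$-hard for all $t$ with parameter $n$, and that under the Exponential Time Hypothesis it cannot be solved in $f(n)\,m^{o(n^2)}$ time for any computable $f$. Under this hypothesis, the quadratic exponent of our algorithm is therefore optimal up to a constant factor.
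\end{abstract}

\section{Introduction}
\label{sec:intro}

When indivisible items are shared among agents, there may be no fair way to hand out all of them. An authority in charge of the division can then withhold some items and divide the others fairly. Since withheld items benefit nobody, it should withhold as few as possible. This is a \emph{control problem}, of the kind introduced for elections by Bartholdi et al.~\cite{BTT} and for fair division by Aziz et al.~\cite{ASW}.

We study the case where agents report strict rankings and fairness means \emph{proportionality}: each of the $n$ agents must obtain at least a $1/n$ share of the total value of the allocated items, under every additive utility function consistent with her ranking. This notion is also called necessary proportionality or SD-proportionality~\cite{AGMW}. The resulting problem, \textsc{Proportionality by Item Deletion} (PID), asks whether deleting at most $k$ of the $m$ items suffices.

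PID was introduced by Dorn, de Haan, and Schlotter~\cite{DHS17,DHS21}, whose main theorem is that it can be solved in polynomial time for $n=3$. They posed three questions~\cite[Section~5]{DHS17}. Is PID polynomial-time solvable for every constant $n$? Is it fixed-parameter tractable with parameter $n$? Is it fixed-parameter tractable with parameter $k$ for constant $n$, or even with parameter $(n,k)$? We answer the first and the third question positively. The answer to the second is negative unless $\mathsf{FPT}=\mathsf{W}[t]$ for all $t$.

\subsection{Related Work}

Aziz et al.~\cite{AGMW} showed that the existence of a proportional allocation is a matching problem, which settles the case $k=0$. For two agents, proportionality coincides with envy-freeness, and a smallest set of items to delete is found by the procedure of Brams et al.~\cite{BKK}; see also~\cite{ASW}. For three agents the two notions part ways, and already the existence of an envy-free allocation is $\mathsf{NP}$-hard to decide~\cite{ASW}.

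The closest work to ours is that of Dorn et al.~\cite{DHS17}. Their algorithm for three agents takes $O(m^{9+\omega})$ time, where $\omega$ is the matrix multiplication exponent. For an unbounded number of agents, they proved that PID is $\mathsf{NP}$-complete and $\mathsf{W}[3]$-hard with parameter $k$. The journal version~\cite{DHS21} adds, among other things, an inapproximability result. We know of no earlier polynomial-time algorithm for any constant $n\ge4$, and of no earlier hardness result for the parameter $n$.

Leaving items unallocated has also been studied under cardinal utilities. Boehmer et al.~\cite{BBHKL} remove goods from a given allocation to eliminate envy, and Bredereck et al.~\cite{BKLS} look for efficient envy-free partial allocations.

\subsection{Our Contribution}

In Section~\ref{sec:hard} we take the number of agents as the parameter. Theorem~\ref{thm:wt} states that PID is then $\mathsf{W}[t]$-hard for every $t$. Our reduction encodes the search for a clique of size $r$ with only $O(\sqrt r)$ agents. This yields Theorem~\ref{thm:eth}: under the Exponential Time Hypothesis (ETH), PID has no $f(n)\,m^{o(n^2)}$ time algorithm.

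Section~\ref{sec:alg} contains our main result, Theorem~\ref{thm:main}, which solves PID in
\[(n+k)^{O(n^2)}\,m^{9/2}\]
time. This extends the theorem of Dorn et al.\ from three agents to every fixed number of agents, and it shows fixed-parameter tractability in $(n,k)$. We do not optimize the constant in the exponent; for $n=3$ and unrestricted $k$, the bound of~\cite{DHS17} remains the better one.

Several of our tools generalize ideas from~\cite{DHS17}. These are prefixes with their boundaries and tails, the arguments that restore or exchange deleted items, and the merging of equivalent partial solutions. The main difference lies in how the instance is decomposed. The algorithm for three agents repairs one minimal obstruction after another, using that such an obstruction has one of two shapes and needs at most two deletions. We instead cut the preference lists wherever the agents nearly agree on their top items \emph{among those kept by an optimal solution}. Among the items lying entirely between two consecutive cuts, we show that either at most one is kept or fewer than $n$ are deleted.

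\section{Preliminaries}

For parameterized complexity we refer to~\cite{DF}. The ETH~\cite{IPZ} asserts that for some $\varepsilon>0$, \textsc{3-Sat} with $\nu$ variables cannot be solved in $O(2^{\varepsilon\nu})$ time.

\medskip
\noindent
{\bf Preferences.}
A \emph{profile} $\P=(N,I,L)$ consists of a set $N$ of $n\ge2$ agents, a set $I$ of $m\geq 1$ items, and a linear ordering $L^a$ of $I$ for each $a\in N$. We number the items from $1$ to $m$ arbitrarily and identify them with their numbers. A \emph{segment} of agent $a$ is the set of the first $i$ items of $L^a$, for some $0\le i\le m$.

\medskip
\noindent
{\bf Proportionality.}
A \emph{labeling} of $J\subseteq I$ is a map $\lambda:J\to N\cup\{\bot\}$. It \emph{deletes} the items labeled $\bot$, and it \emph{keeps} every other item $x$ and gives it to agent $\lambda(x)$. The \emph{balance} of agent $a$ on a set $A\subseteq J$ is
\[
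\bal^\lambda_a(A)=n\,|A\cap\lambda^{-1}(a)|-|A\setminus\lambda^{-1}(\bot)|.
\]
So each of her own items counts $n-1$, each item of another agent counts $-1$, and deleted items count $0$. A labeling of $I$ is \emph{proportional} if every agent has nonnegative balance on each of her segments. Equivalently, for every $i$ she receives at least $i/n$ of her $i$ favorite kept items. This is the definition of~\cite{DHS17}, applied to the kept items.

\medskip
\noindent
{\bf Control by deleting items.}
A set $K\subseteq I$ is \emph{feasible} if some proportional labeling keeps exactly $K$. In this case $I\setminus K$ is a \emph{solution}. Given $\P$ and an integer $0\le k\le m$, PID asks whether there is a solution with at most $k$ items.

\section{The Number of Agents as a Parameter}
\label{sec:hard}

Both of our lower bounds come from one reduction. We first describe its source problem and bring it into a convenient form.

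\smallskip
\noindent
{\bf Banded selection.}
An instance of \textsc{Banded Selection} with parameter $r$ consists of variables $z_1,\dots,z_p$ with domain $\{1,\dots,M\}$, where $M$ is given in unary, and a set of \emph{conflicts} $(i,u,j,v)$ with $i<j\le i+r$. We ask for an assignment such that $(z_i,z_j)\ne(u,v)$ for every conflict $(i,u,j,v)$.

This problem is $\mathsf{W}[t]$-hard for every $t$. Indeed, Bodlaender et al.\ \cite[Theorem~3.5 and Lemma~2.2]{BGNS} proved this for \textsc{Chained Multicolored Clique}. There we are given a graph whose vertices are partitioned into a sequence of layers and colored with $\kappa$ colors, where $\kappa$ is the parameter. We must pick one vertex of each color in each layer so that the vertices picked in any two consecutive layers form a clique. We may assume that each color occurs in each layer. Take one variable for each pair of a layer and a color, ordered by layers. Let its values name the corresponding vertices, with repetitions if necessary, and forbid non-adjacent pairs in equal or consecutive layers. This gives an equivalent instance of \textsc{Banded Selection} with $r=2\kappa$.

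\smallskip
\noindent
{\bf Programs.}
A \emph{program} has variables $x_1,\dots,x_\ell$ with domain $\{1,\dots,M\}$. For each index $t$ it has a set $\In(t)\subseteq\{1,\dots,t-1\}$, and for each $s\in\In(t)$ a function $h_{s,t}:\{1,\dots,M\}\to\{0,\dots,M\}$, given as a table. An assignment \emph{satisfies} the program if
\begin{equation}
\label{eq:program}
x_t\le\max_{s\in\In(t)}h_{s,t}(x_s)\qquad\text{whenever }\In(t)\ne\emptyset .
\end{equation}
The pairs $(s,t)$ with $s\in\In(t)$ are called \emph{arcs}. We require that at most four arcs enter each index and at most two leave it. An arc $(s,t)$ is \emph{open at} $\tau$ if $s<\tau\le t$. The \emph{width} of the program is the largest number of arcs open at the same index.

The next lemma uses the standard trick of representing a value by two opposite inequalities.

\begin{lemma}
\label{lem:program}
Given an instance of \textsc{Banded Selection} with parameter $r$, we can construct in polynomial time a program of width at most $2r+6$ that is satisfiable if and only if the instance is a yes-instance.
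\end{lemma}

\begin{proof}
We create the variables in phases $j=1,\dots,p$. Phase $j$ starts with the variable $z_j$, which has no entering arcs. Then, for each conflict $e=(i,u,j,v)$ whose larger index is $j$, we create five consecutive variables
\[y^+_{i,e},\quad y^-_{i,e},\quad y^+_{j,e},\quad y^-_{j,e},\quad g_e.\]
Let $\iota\in\{i,j\}$. If no conflict involving $z_\iota$ was handled before $e$, we require $y^+_{\iota,e}\le z_\iota$ and $y^-_{\iota,e}\le M+1-z_\iota$. Otherwise we require $y^+_{\iota,e}\le y^+_{\iota,e'}$ and $y^-_{\iota,e}\le y^-_{\iota,e'}$, where $e'$ is the most recent such conflict. The variable $g_e$ receives an arc from each of the four variables preceding it. The functions on these arcs take the value $M$ if, respectively,
\begin{equation}
\label{eq:test}
y^+_{i,e}>u,\qquad y^-_{i,e}>M+1-u,\qquad y^+_{j,e}>v,\qquad y^-_{j,e}>M+1-v,
\end{equation}
and the value $0$ otherwise. As $1\le g_e\le M$, the constraint for $g_e$ says that at least one inequality in~(\ref{eq:test}) holds.

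In a satisfying assignment we have $y^+_{\iota,e}\le z_\iota$ and $y^-_{\iota,e}\le M+1-z_\iota$ throughout. Hence each inequality in~(\ref{eq:test}) implies $(z_i,z_j)\ne(u,v)$. Conversely, if $z_1,\dots,z_p$ avoid all conflicts, then setting $y^+_{\iota,e}=z_\iota$, $y^-_{\iota,e}=M+1-z_\iota$, and $g_e=1$ satisfies the program.

The degree bounds hold by construction. For a fixed $\iota$ and a fixed sign, the arcs entering the variables $y^\pm_{\iota,e}$ form a directed path within the phases $\iota,\dots,\iota+r$. At an index of phase $j$, such a path has at most one open arc, and it has none unless $j-r\le\iota\le j$. At most four further arcs are open, all entering the same variable $g_e$. So the width is at most $2(r+1)+4$.
\qed
\end{proof}

Each constraint will be checked by an agent whom we call its reader. One reader can be responsible for many open arcs at once, and this is what makes the exponent in our lower bound quadratic.

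\begin{lemma}
\label{lem:readers}
Given a program of width at most $w$, where $w\geq 1$, let $q=\lceil\sqrt w\,\rceil$. In polynomial time we can assign to each index $t$ a \emph{reader} $\rho(t)$ from a set of size $11q$ such that
\begin{itemize}
\item[(i)] for each $s$, the index $s$ and the heads of the arcs leaving $s$ have pairwise distinct readers, and
\item[(ii)] for each reader $a$ and index $\tau$, at most $4q$ arcs $(s,t)$ with $\rho(t)=a$ are open at $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_t=\{\tau\mid\min\In(t)<\tau\le t\}$, or $J_t=\emptyset$ if $\In(t)=\emptyset$. Then $\tau\in J_t$ exactly if some arc entering $t$ is open at $\tau$. So no point lies in more than $w$ of these intervals. Proceeding greedily by left endpoints, we color the indices with $w\le q^2$ colors so that indices of the same color have disjoint intervals. We split the colors into $q$ groups of size at most $q$.

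Next, call two indices adjacent if they are joined by an arc or are the heads of two arcs with the same tail. Each index is adjacent to at most $4+2+4=10$ others, so we can greedily find a proper coloring of this graph with 11 colors. Let $\rho(t)$ be the pair formed by the group of the first color of $t$ and by the second color of $t$. The second coordinate ensures~(i). By the first coordinate, for any $a$ and $\tau$ there are at most $q$ indices $t$ with $\rho(t)=a$ and $\tau\in J_t$. At most four arcs enter each of them, which gives~(ii).
\qed
\end{proof}

We can now give the reduction. As in the hardness proofs of~\cite{DHS17}, we pad preference lists with items that are forced to go to other agents.

\begin{theorem}
\label{thm:wt}
For every $t\ge1$, \textsc{Proportionality by Item Deletion} is $\mathsf{W}[t]$-hard when parameterized by the number of agents.
\end{theorem}

\begin{proof}
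Given an instance of \textsc{Banded Selection}, we apply Lemma~\ref{lem:program} and then Lemma~\ref{lem:readers} with $w=2r+6$. Let $D=4q$. The agents are the $11q$ readers and $D+1\geq 5$ \emph{guards}, so
\begin{equation}
\label{eq:agents}
n=15\lceil\sqrt{2r+6}\,\rceil+1.
\end{equation}
For an agent $a$, let $d_t(a)$ be the number of arcs $(s,t')$ that are open at $t$ and have $\rho(t')=a$. Then $d_t(a)\le D$, and $d_t(a)=0$ for guards. Also $d_t(\rho(t))\ge|\In(t)|$.

For each index $t$ we create a \emph{block} $B_t=O_t\cup F_t$ of items. It consists of the \emph{options} $O_t=\{o_t^1,\dots,o_t^M\}$ and the \emph{fillers} $F_t=\{f_t^a\mid a\in N\setminus\{\rho(t)\}\}$. Let $G_t\subseteq F_t$ be the set of the guards' fillers. We set $k=\ell(M-1)$. As $m=\ell(M+n-1)$, the question is whether at least $\ell n$ items can be kept.

Agent $a$ \emph{postpones} $O_s$ if there is an arc $(s,t)$ with $\rho(t)=a$. By Lemma~\ref{lem:readers}(i), this arc is then unique and $a\ne\rho(s)$. For a set $X$ of items, $\langle X\rangle$ lists $X$ in increasing order. The list $L^a$ is the concatenation of \emph{stretches} $S^a_1,\dots,S^a_\ell$, defined as follows.
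\begin{itemize}
\item If $a\ne\rho(t)$, then
\[
S^a_t:\quad f^a_t,\ \langle G_t\setminus\{f^a_t\}\rangle,\ \langle F_t\setminus(G_t\cup\{f^a_t\})\rangle,\ \langle O_t\rangle,
\]
where $\langle O_t\rangle$ is left out if $a$ postpones $O_t$.
\item If $a=\rho(t)$, then
\[
S^a_t:\quad \langle G'_t\rangle,\ H_t,\ \langle F_t\setminus G'_t\rangle .
\]
Here $G'_t=\emptyset$ if $\In(t)=\emptyset$. Otherwise $G'_t$ is any subset of $G_t$ of size $d_t(a)-|\In(t)|+1$, a number between $1$ and $D$. The list $H_t$ consists of $O_t$ and all sets $O_s$ with $s\in\In(t)$. It is sorted by increasing key, with ties broken arbitrarily, where $o^v_t$ has key $v$ and $o^u_s$ has key $h_{s,t}(u)+\frac12$.
\end{itemize}
Every item occurs exactly once in each list, and the construction takes polynomial time. For $s\in\In(t)$, the choice of keys ensures that
\begin{equation}
\label{eq:merge}
o^v_t\text{ precedes }o^u_s\text{ in }H_t\iff v\le h_{s,t}(u).
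\end{equation}

Given a labeling, call the block $B_t$ \emph{empty} if all its items are deleted. Call it \emph{regular} if each $a\ne\rho(t)$ receives $f^a_t$, the reader $\rho(t)$ receives one option of $O_t$, and the other options of $O_t$ are deleted. On an empty or regular block, every agent has balance $0$.

The \emph{starting balance} of $a$ at $t$ is her balance on the segment formed by $S^a_1,\dots,S^a_{t-1}$. This segment is $B_1\cup\dots\cup B_{t-1}$ without the $d_t(a)$ sets $O_s$ for which some arc $(s,t')$ with $\rho(t')=a$ is open at $t$. Her balance on such a set $O_s$ is $-1$ if $B_s$ is regular, and $0$ if $B_s$ is empty. We obtain the following.
\begin{itemize}
\item[($*$)] If each of $B_1,\dots,B_{t-1}$ is empty or regular, then the starting balance of $a$ at $t$ lies between $0$ and $d_t(a)$. If all of them are regular, it equals $d_t(a)$.
\end{itemize}

First, we prove by induction on $t$ that in a proportional labeling every block is empty or regular. Suppose that this holds for the blocks before $B_t$, and that $B_t$ is not empty.

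By~($*$), each guard has starting balance $0$, so she must receive the first kept item of her stretch, which is an ordering of $B_t$. These first items are therefore pairwise distinct. All guards order $B_t\setminus G_t$ in the same way, so some item of $G_t$ is kept. If the filler of some guard were deleted, her first kept item would be the filler of another guard, for whom it also comes first. Hence every guard receives her own filler.

A reader $a\ne\rho(t)$ has starting balance at most $D$. Her stretch begins with $f^a_t$, followed by the $D+1$ items of $G_t$, which go to the guards. So she must receive $f^a_t$. The stretch of $\rho(t)$ also contains all of $G_t$, so she too must receive some item of her stretch. All fillers in $F_t$ are taken. By induction, an option in $O_s$ with $s\in\In(t)$ can only go to $\rho(s)\ne\rho(t)$. Thus $\rho(t)$ receives an item of $O_t$.

Suppose that at least two items of $O_t$ are kept, and let $o$ and $o'$ be the first two in $\langle O_t\rangle$. Up to and including $o'$, the stretch of any guard contains $n+1$ kept items. She must receive two of them, and hence one of $o$ and $o'$. This is impossible, as there are more than two guards. So $B_t$ is regular, and the induction is complete.

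A regular block has exactly $n$ kept items. Therefore a solution of size at most $k$ exists if and only if there is a proportional labeling in which all blocks are regular. Labelings with only regular blocks correspond to assignments of the program, where $x_t=v$ means that $o^v_t$ is kept. It remains to show that such a labeling is proportional if and only if the assignment satisfies~(\ref{eq:program}).

We follow the balance of an agent $a$ along $S^a_t$. By~($*$) it starts at $d_t(a)\ge0$. If $a\ne\rho(t)$, then the stretch begins with an item that $a$ receives and contains at most $n$ kept items, so the balance stays nonnegative.

If $a=\rho(t)$, then the balance increases only at the option that $a$ receives. So it suffices to check it just before this option and at the end of the stretch. The stretch has $n+|\In(t)|$ kept items, so the final value is $d_t(a)-|\In(t)|\ge0$. If $\In(t)=\emptyset$, then her option is the first kept item of the stretch, and we are done. Otherwise, let $j$ be the number of indices $s\in\In(t)$ whose kept option precedes hers in $H_t$. The balance just before her option is
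\[
d_t(a)-|G'_t|-j=|\In(t)|-1-j .
\]
By~(\ref{eq:merge}), this is nonnegative exactly if $x_t\le h_{s,t}(x_s)$ for some $s\in\In(t)$, which is~(\ref{eq:program}). Hence the reduction is correct, and by~(\ref{eq:agents}) it is an FPT-reduction.
\qed
\end{proof}

Since the number of agents is only $O(\sqrt r)$, the same construction gives a quantitative bound.

\begin{theorem}
\label{thm:eth}
Unless the ETH fails, PID cannot be solved in $f(n)\,m^{o(n^2)}$ time for any computable function $f$.
\end{theorem}

\begin{proof}
Chen et al.~\cite{CHKX} proved that, under the ETH, there is no computable $g$ for which one can decide in $g(r)|V|^{o(r)}$ time whether a graph $(V,E)$ has a clique of size $r$. This question is an instance of \textsc{Banded Selection} with parameter $r$: take $r$ variables ranging over $V$, and forbid any two of them to be equal or non-adjacent. The reduction of Theorem~\ref{thm:wt} turns it, in polynomial time, into an instance of PID with $m=|V|^{O(1)}$ and $n^2=\Theta(r)$. An $f(n)\,m^{o(n^2)}$ time algorithm for PID would thus contradict the result of Chen et al.
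\qed
\end{proof}

\section{Any Fixed Number of Agents}
\label{sec:alg}

We now give an algorithm that matches the bound of Theorem~\ref{thm:eth}. We first determine the structure of an optimal solution, and then search for a solution with this structure by dynamic programming. Throughout the section, $(\P,k)$ is an arbitrary instance of PID, and all hidden constants are absolute.

\subsection{Basic Concepts: Prefixes and Obstructions}

{\bf Prefixes.}
A \emph{prefix} is a tuple $\Q=(Q_a)_{a\in N}$ in which $Q_a$ is a segment of agent $a$. We write $\Q\subseteq\R$ if $Q_a\subseteq R_a$ for all $a$. The \emph{item set}, the \emph{core}, and the \emph{boundary} of $\Q$ are
\[
I(\Q)=\bigcup_{a\in N}Q_a,\qquad C(\Q)=\bigcap_{a\in N}Q_a,\qquad\delta(\Q)=I(\Q)\setminus C(\Q).
\]
The \emph{empty} prefix has $Q_a=\emptyset$ for all $a$, and the \emph{full} prefix has $Q_a=I$ for all $a$.

\smallskip
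\noindent
{\bf Obstructions.}
A prefix $\Q$ is an \emph{obstruction for} $K\subseteq I$ if
\begin{equation}
\label{eq:obstruction}
\sum_{a\in N}\left\lceil\frac{|K\cap Q_a|}{n}\right\rceil>|K\cap I(\Q)|.
\end{equation}
Prefixes always refer to the original lists, so the same prefix can be tested against different sets $K$. The next lemma restates the known matching characterization of proportionality~\cite{AGMW,DHS17}; we include the short proof.

\begin{lemma}
\label{lem:hall}
A set $K\subseteq I$ is feasible if and only if there is no obstruction for $K$.
\end{lemma}

\begin{proof}
A proportional labeling that keeps $K$ gives each agent $a$ at least $\lceil|K\cap Q_a|/n\rceil$ items of $K\cap I(\Q)$. So~(\ref{eq:obstruction}) fails for every $\Q$.

Conversely, suppose that there is no obstruction. Create a \emph{slot} $(a,j)$ for each $a\in N$ and $1\le j\le\lceil|K|/n\rceil$, and join it to the first $(j-1)n+1$ items of $K$ in $L^a$. Given a set $S$ of slots, let $j_a$ be the largest $j$ with $(a,j)\in S$, and let $Q_a$ be a segment of $a$ with exactly $(j_a-1)n+1$ items of $K$. If there is no such $j$, put $j_a=0$ and $Q_a=\emptyset$. The neighborhood of $S$ is $K\cap I(\Q)$, and $|S|\le\sum_aj_a\le|K\cap I(\Q)|$ because $\Q$ is not an obstruction.

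By Hall's theorem, some matching covers all slots. There are at least $|K|$ slots, so it also covers $K$. Give each item of $K$ to the agent of its slot. A segment of $a$ with $i$ items of $K$ contains the items matched to $(a,1),\dots,(a,\lceil i/n\rceil)$, so this labeling is proportional.
\qed
\end{proof}

\noindent
{\bf Thin prefixes.}
The \emph{spread} of a prefix $\Q$ with respect to $K$ is
\[
\spr_K(\Q)=\sum_{a\in N}|K\cap(I(\Q)\setminus Q_a)|.
\]
We call $\Q$ \emph{thin for} $K$ if $\spr_K(\Q)<n^2$. If we add any items to $K$ and remove at most one, then only thin prefixes can become obstructions.

\begin{lemma}
\label{lem:thin}
If $\Q$ is an obstruction for $K'$ and $|K\setminus K'|\le1$, then $\Q$ is thin for $K$.
\end{lemma}

\begin{proof}
Let $u=|K'\cap I(\Q)|$. From~(\ref{eq:obstruction}) we get
\[
u+1\le\sum_{a\in N}\frac{|K'\cap Q_a|+n-1}{n}=u-\frac{\spr_{K'}(\Q)}{n}+n-1,
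\]
so $\spr_{K'}(\Q)\le n(n-2)$. A single item contributes at most $n$ to the spread. Hence $\spr_K(\Q)\le n(n-2)+n<n^2$.
\qed
\end{proof}

\subsection{Narrow Levels: Decomposing a Solution}

In this subsection we fix a set $K\subseteq I$ with $|I\setminus K|\le k$.

\smallskip
\noindent
{\bf Levels.}
A \emph{level} is an integer $t$ with $0\le t\le|K|$. Its prefix $\Lambda^t$ consists, for each agent $a$, of her longest segment $\Lambda^t_a$ with exactly $t$ items of $K$. Note that
\begin{equation}
\label{eq:length}
t\le|\Lambda^t_a|\le t+k .
\end{equation}
A segment of $a$ with at most $t$ items of $K$ is contained in $\Lambda^t_a$, and one with more than $t$ items of $K$ contains $\Lambda^t_a$.

Set $b=3n^2$. A level $t$ is \emph{narrow} if $|K\cap\delta(\Lambda^t)|\le b$. Level $0$ is narrow because $I(\Lambda^0)$ is disjoint from $K$. Level $|K|$ is narrow because $\Lambda^{|K|}$ is the full prefix. Moreover, every thin prefix gives rise to a whole interval of narrow levels.

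\begin{lemma}
\label{lem:narrow}
Let $\Q$ be thin for $K$, and let $u=|K\cap I(\Q)|$. Then every level $t$ with $u-n\le t\le u$ is narrow.
\end{lemma}

\begin{proof}
Let $W=K\cap I(\Q)$ and $d_a=|W\setminus Q_a|$, so that $\sum_ad_a<n^2$. The sets $K\cap\Lambda^t_a$ and $K\cap Q_a$ are nested and have sizes $t$ and $u-d_a$. They therefore differ in at most $n+d_a$ items. Consequently,
\[|(K\cap\Lambda^t_a)\mathbin{\triangle}W|\le n+2d_a.\]
An item of $K\cap\delta(\Lambda^t)$ belongs to some but not all of the sets $K\cap\Lambda^t_a$. Whether or not it belongs to $W$, it lies in one of these symmetric differences. Thus $|K\cap\delta(\Lambda^t)|\le\sum_a(n+2d_a)<3n^2$.
\qed
\end{proof}

\noindent
{\bf Steps and interiors.}
A \emph{step} is a pair $(t,t')$ of narrow levels with $t<t'$ and no narrow level strictly between them. It is \emph{long} if $t'\ge t+2$.

The \emph{tail} $T(\R)$ of a prefix $\R$ is the set of items that, for some agent $a$, are among the last $n^2+k$ items of $R_a$ in the order $L^a$. For prefixes $\R\subseteq\R'$, we define the \emph{interior} and the \emph{deep interior} by
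\[
Z(\R,\R')=C(\R')\setminus I(\R),\qquad Z^\circ(\R,\R')=Z(\R,\R')\setminus T(\R').
\]
So the interior consists of the items that every agent ranks after $\R$ and within $\R'$. These sets do not depend on $K$. The interior and the deep interior of a step $(t,t')$ are those of the pair $(\Lambda^t,\Lambda^{t'})$.

The key fact is that no thin prefix can split the interior of a long step. This applies to all items of the interior, whether or not they belong to $K$.

\begin{lemma}
\label{lem:separation}
Let $(t,t')$ be a long step with interior $Z$ and deep interior $Z^\circ$, and let $\Q$ be thin for $K$. Then
\begin{itemize}
\item[(i)] $Z\cap I(\Q)=\emptyset$, or
\item[(ii)] $Z\subseteq I(\Q)$ and $Z^\circ\subseteq C(\Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u=|K\cap I(\Q)|$ and $d_a=u-|K\cap Q_a|$. If $u\le t$, then $\Q\subseteq\Lambda^t$, and (i) holds.

Assume $u>t$. By Lemma~\ref{lem:narrow} the level $u$ is narrow, so $u\ge t'$. As the step is long, the level $t'-1$ is not narrow. Lemma~\ref{lem:narrow} therefore gives $t'-1<u-n$, that is, $u\ge t'+n$. Since $\sum_ad_a<n^2$, some agent $a$ has $d_a<n$. For this agent $|K\cap Q_a|>t'$, and hence $Z\subseteq\Lambda^{t'}_a\subseteq Q_a\subseteq I(\Q)$.

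Finally, for every agent $a$ we have $d_a<n^2$, so~(\ref{eq:length}) yields
\[
|Q_a|\ge u-d_a>t'-n^2\ge|\Lambda^{t'}_a|-(n^2+k).
\]
Thus $\Lambda^{t'}_a\setminus Q_a\subseteq T(\Lambda^{t'})$, which implies $Z^\circ\subseteq Q_a$.
\qed
\end{proof}

\subsection{Canonical Solutions and Branching Sets}

A solution is \emph{canonical} if it has minimum size and, subject to this, the sum of its items (viewed as numbers) is minimum. In the interior of a long step, such a solution has very little freedom.

\begin{lemma}
\label{lem:few}
Let $U$ be a canonical solution with $|U|\le k$, and let $K=I\setminus U$. Consider a long step of $K$ with interior $Z$ and deep interior $Z^\circ$. Then
\begin{itemize}
\item[(a)] $|U\cap Z|\le n-1$, and
\item[(b)] every item of $U\cap Z^\circ$ is smaller than every item of $K\cap Z^\circ$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), suppose that $X\subseteq U\cap Z$ has exactly $n$ items, and put $K'=K\cup X$. As $U$ has minimum size, $K'$ is not feasible. By Lemma~\ref{lem:hall} there is an obstruction $\Q$ for $K'$. It is thin for $K$ by Lemma~\ref{lem:thin}, so Lemma~\ref{lem:separation} applies.

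We compare the two sides of~(\ref{eq:obstruction}) for $K$ and for $K'$. In case~(i) of Lemma~\ref{lem:separation}, neither side changes. In case~(ii), passing from $K$ to $K'$ increases the right-hand side by exactly $n$, and each of the $n$ terms on the left by at most one. In both cases $\Q$ must already be an obstruction for $K$. This contradicts the feasibility of $K$.

For (b), suppose that $x\in U\cap Z^\circ$ and $y\in K\cap Z^\circ$ satisfy $y<x$, and put $K'=(K\cup\{x\})\setminus\{y\}$. As $U$ is canonical, $K'$ is not feasible. Again there is an obstruction $\Q$ for $K'$, and it is thin for $K$. By Lemma~\ref{lem:separation}, either both $x$ and $y$ lie outside $I(\Q)$, or both lie in every $Q_a$. So all cardinalities in~(\ref{eq:obstruction}) are the same for $K$ as for $K'$, and we reach the same contradiction.
\qed
\end{proof}

\noindent
{\bf Branching sets.}
Let $\R\subseteq\R'$ be prefixes with interior $Z$ and deep interior $Z^\circ$. Let $Z^*$ consist of $Z\cap T(\R')$ and the $\min\{n,|Z^\circ|\}$ smallest items of $Z^\circ$. The \emph{branching set} of the pair is
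\[
\Y(\R,\R')=\{Y\mid Y\subseteq Z^*,\ |Y|\le1\}\ \cup\ \{Z\setminus X\mid X\subseteq Z^*,\ |X|\le n-1\}.
\]
Its members are our candidates for the set of \emph{kept} items in $Z$. Since $|Z^*|\le n(n^2+k)+n$, it has $(n+k)^{O(n)}$ members.

\begin{corollary}
\label{cor:branching}
Let $U$ be a canonical solution with $|U|\le k$, and let $K=I\setminus U$. If $(t,t')$ is any step of $K$ and $Z$ is its interior, then $K\cap Z\in\Y(\Lambda^t,\Lambda^{t'})$.
\end{corollary}

\begin{proof}
If the step is long, then by Lemma~\ref{lem:few} the set $X=U\cap Z$ has at most $n-1$ items and is contained in $Z^*$. If $t'=t+1$, take any agent $a$. The set $\Lambda^{t'}_a\setminus\Lambda^t_a$ contains $Z$, and it has exactly one item of $K$. So it has at most $k+1$ items, which are the last items of $\Lambda^{t'}_a$. Hence $Z\subseteq T(\Lambda^{t'})$, so $Z=Z^*$, and $|K\cap Z|\le1$.
\qed
\end{proof}

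\subsection{Polynomial-Time Algorithm for a Fixed Number of Agents}

The algorithm does not know $K$ or its levels. It tries all prefixes that could belong to a narrow level, and for each it records just enough information to continue.

\smallskip
\noindent
{\bf Partial solutions and signatures.}
A \emph{partial solution} for a prefix $\R$ is a labeling $\lambda$ of $I(\R)$ such that $\bal^\lambda_a(A)\ge0$ for every agent $a$ and each of her segments $A\subseteq R_a$. The partial solutions for the full prefix are exactly the proportional labelings. The \emph{signature} of $\lambda$ is the triple $(\R,\varphi,c)$, where $\varphi$ is the restriction of $\lambda$ to $\delta(\R)$, and $c_a=|\lambda^{-1}(a)|$ for $a\in N$.

Consider any triple $(\R,\varphi,c)$ of a prefix, a labeling of its boundary, and a vector of integers indexed by $N$. We call it \emph{admissible} if, for some $t\in\{0,\dots,m\}$,
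\begin{itemize}
\item[(1)] $t\le|R_a|\le t+k$ for all $a\in N$,
\item[(2)] $|\delta(\R)|\le b+k$, and $\varphi$ keeps at most $b$ items, and
\item[(3)] $t/n\le c_a\le t/n+b$ for all $a\in N$.
\end{itemize}

\begin{lemma}
\label{lem:admissible}
There are at most $(n+k)^{O(n^2)}m$ admissible triples, and they can be listed in $(n+k)^{O(n^2)}m^2$ time. Moreover, suppose that a proportional labeling keeps the set $K$, where $|I\setminus K|\le k$, and let $t$ be a narrow level of $K$. Then its restriction to $I(\Lambda^t)$ is a partial solution for $\Lambda^t$ with an admissible signature.
\end{lemma}

\begin{proof}
For each of the $m+1$ values of $t$, at most $(k+1)^n$ prefixes satisfy~(1). A labeling $\varphi$ as in~(2) is described by at most $b$ pairs of a boundary item and an agent, so there are at most $(n(b+k)+1)^b$ choices for it. There are at most $(b+1)^n$ choices for $c$. As $b=3n^2$, this proves the bound on the number of triples. Going through these choices lists them within the stated time.

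For the second claim, the restriction is a partial solution by definition. Condition~(1) is~(\ref{eq:length}). Condition~(2) holds because $t$ is narrow and at most $k$ items are deleted. The balance of $a$ on $\Lambda^t_a$ is nonnegative, so $c_a\ge t/n$ for all $a$. Also,
\[\sum_{a\in N}c_a=|K\cap C(\Lambda^t)|+|K\cap\delta(\Lambda^t)|\le t+b.\]
These two facts imply~(3).
\qed
\end{proof}

\noindent
{\bf Extensions.}
Let $\lambda$ be a partial solution for $\R$, let $\sigma'=(\R',\varphi',c')$ be an admissible triple with $\R\subseteq\R'$, and let $Y\subseteq Z(\R,\R')$. A \emph{$(\sigma',Y)$-extension} of $\lambda$ is a partial solution for $\R'$ that has signature $\sigma'$, agrees with $\lambda$ on $I(\R)$, and keeps exactly the subset $Y$ of $Z(\R,\R')$.

The next two lemmas show that extensions are easy to find, and that one partial solution per signature is enough.

\begin{lemma}
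\label{lem:extend}
In $O(nm+m^{5/2})$ time we can find a $(\sigma',Y)$-extension of $\lambda$ or conclude that none exists.
\end{lemma}

\begin{proof}
The set $I(\R')$ is the disjoint union of $Z(\R,\R')$ and $I(\R)\cup\delta(\R')$. If $\lambda$ and $\varphi'$ disagree on some item, there is no extension. Otherwise they prescribe all labels on $I(\R)\cup\delta(\R')$. Together with $Y$, they determine the set $K'\subseteq I(\R')$ of kept items. Let $r_a=|K'\cap R'_a|$. An extension can only exist if $\sum_ac'_a=|K'|$ and $nc'_a\ge r_a$ for all $a$, so assume that this is the case.

Create slots $(a,j)$ for $a\in N$ and $1\le j\le c'_a$. Join $x\in K'$ to $(a,j)$ if both of the following hold:
\begin{itemize}
\item $x\in Y$, or the prescribed label of $x$ is $a$;
\item if $(j-1)n+1\le r_a$, then $x$ is among the first $(j-1)n+1$ items of $K'$ in $L^a$.
\end{itemize}
An extension yields a perfect matching of this graph: match $(a,j)$ with the $j$th best item that $a$ receives. Conversely, a perfect matching defines a labeling of $I(\R')$ that keeps $K'$, respects all prescribed labels, and gives $c'_a$ items to each agent $a$. Suppose that a segment $A\subseteq R'_a$ of $a$ has $i$ kept items. Then $i\le r_a\le nc'_a$, so the slots $(a,1),\dots,(a,\lceil i/n\rceil)$ exist and are matched into $A$. Hence the balance of $a$ on $A$ is nonnegative, and the labeling is a $(\sigma',Y)$-extension.

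The graph has at most $2m$ vertices and can be built in $O(nm+m^2)$ time. The Hopcroft--Karp algorithm~\cite{HK} finds a maximum matching in $O(m^{5/2})$ time.
\qed
\end{proof}

\begin{lemma}
\label{lem:equivalent}
Let $\lambda_1$ and $\lambda_2$ be partial solutions with the same signature $(\R,\varphi,c)$. If $\lambda_1$ has a $(\sigma',Y)$-extension, then so does $\lambda_2$.
\end{lemma}

\begin{proof}
Let $\sigma'=(\R',\varphi',c')$, and let $\mu_1$ be a $(\sigma',Y)$-extension of $\lambda_1$. Define $\mu_2$ to equal $\lambda_2$ on $I(\R)$ and $\mu_1$ on $I(\R')\setminus I(\R)$. Then $\mu_1$ and $\mu_2$ can differ only on $C(\R)$, and they give each agent the same number of items. The set $C(\R)$ is disjoint from both $\delta(\R')$ and $Z(\R,\R')$. So it only remains to check that $\mu_2$ is a partial solution for $\R'$.

Let $A\subseteq R'_a$ be a segment of $a$. If $A\subseteq R_a$, then $\bal_a^{\mu_2}(A)=\bal_a^{\lambda_2}(A)\ge0$. Otherwise $R_a\subseteq A$, and for $i\in\{1,2\}$ we have
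\[
\bal^{\mu_i}_a(A)=\Bigl(nc_a-\sum_{a'\in N}c_{a'}\Bigr)-\bal^{\mu_i}_a(I(\R)\setminus R_a)+\bal^{\mu_i}_a(A\setminus R_a),
\]
where the first term is the balance of $a$ on $I(\R)$. Neither $I(\R)\setminus R_a$ nor $A\setminus R_a$ meets $C(\R)$. Hence the right-hand side does not depend on $i$, and $\bal^{\mu_2}_a(A)=\bal^{\mu_1}_a(A)\ge0$.
\qed
\end{proof}

The algorithm maintains an array $\Table$ indexed by the admissible triples. The entry $\Table[\sigma]$ is either blank or holds one partial solution with signature $\sigma$.

\smallskip
{\bf Step 0: Initialize.}
Store the empty labeling of the empty prefix under its signature, which is admissible with $t=0$. Leave all other entries blank.

{\bf Step 1: Pick an entry.}
Choose a triple $\sigma=(\R,\varphi,c)$ whose entry is not blank and has not been chosen before. If there is none, go to Step~3.

{\bf Step 2: Extend.}
For each admissible $\sigma'=(\R',\varphi',c')$ with $\R\subseteq\R'$ and each $Y\in\Y(\R,\R')$, use Lemma~\ref{lem:extend} to look for a $(\sigma',Y)$-extension of $\Table[\sigma]$. If one is found and $\Table[\sigma']$ is blank, store it there. Afterwards, return to Step~1.

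{\bf Step 3: Output.}
If some stored partial solution for the full prefix deletes at most $k$ items, output one that deletes the fewest. Otherwise reject.

\begin{lemma}
\label{lem:correct}
If $\P$ has a solution of size at most $k$, then the algorithm outputs a proportional labeling that deletes a minimum number of items. Otherwise it rejects.
\end{lemma}

\begin{proof}
Every stored labeling is a partial solution for its prefix. So any output is a proportional labeling with at most $k$ deletions, and the algorithm rejects all no-instances.

On a yes-instance, let $U$ be a canonical solution, let $K=I\setminus U$, and let $\lambda$ be a proportional labeling that keeps $K$. For each narrow level $t$, let $\lambda_t$ be the restriction of $\lambda$ to $I(\Lambda^t)$, viewed as a partial solution for $\Lambda^t$. By Lemma~\ref{lem:admissible}, its signature $\sigma_t$ is admissible. We show by induction over the narrow levels that $\Table[\sigma_t]$ is eventually filled.

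The labeling $\lambda_0$ keeps no item, so it is a $(\sigma_0,\emptyset)$-extension of the empty labeling. Every branching set contains $\emptyset$. Thus $\Table[\sigma_0]$ is filled by the end of the first execution of Step~2.

Now let $(t,t')$ be a step with interior $Z$, and suppose that $\Table[\sigma_t]$ is filled. Put $Y=K\cap Z$. Then $\lambda_{t'}$ is a $(\sigma_{t'},Y)$-extension of $\lambda_t$. By Lemma~\ref{lem:equivalent}, the labeling $\Table[\sigma_t]$ has a $(\sigma_{t'},Y)$-extension as well. By Corollary~\ref{cor:branching}, we have $Y\in\Y(\Lambda^t,\Lambda^{t'})$. So $\Table[\sigma_{t'}]$ is filled at the latest when Step~2 is executed for $\sigma_t$.

The last narrow level is $|K|$, and its prefix is full. The labeling stored under $\sigma_{|K|}$ keeps exactly $|K|$ items, because a signature determines the number of kept items. It therefore deletes $|U|$ items, which is the minimum.
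\qed
\end{proof}

\begin{theorem}
\label{thm:main}
\textsc{Proportionality by Item Deletion} with $n$ agents, $m$ items, and at most $k$ deletions can be solved in $(n+k)^{O(n^2)}m^{9/2}$ time. On a yes-instance, a minimum solution and a proportional allocation of the remaining items are found within the same time. In particular, PID is polynomial-time solvable for every fixed $n$, and fixed-parameter tractable with parameter $(n,k)$.
\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{lem:correct}. By Lemma~\ref{lem:admissible}, there are at most $(n+k)^{O(n^2)}m^2$ pairs $(\sigma,\sigma')$ of admissible triples, and each is considered at most once. For each pair we try $(n+k)^{O(n)}$ sets $Y$. Generating such a set and applying Lemma~\ref{lem:extend} takes $O(nm+m^{5/2})$ time. The product of these bounds is $(n+k)^{O(n^2)}m^{9/2}$, and it dominates the remaining work. Since $k\le m$, this is polynomial in $m$ for every fixed $n$.
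\qed
\end{proof}

Running the algorithm with $k=m$ finds a minimum solution for any profile. If $n>m$, then the only solution is $I$. In all other cases the running time is $m^{O(n^2)}$, which matches Theorem~\ref{thm:eth}.

\section{Conclusion}

We have shown that, for strict rankings, \textsc{Proportionality by Item Deletion} can be solved in polynomial time for every constant number $n$ of agents, and that it is fixed-parameter tractable in $(n,k)$. With parameter $n$ alone it is $\mathsf{W}[t]$-hard for all $t$, and under the ETH the exponent $O(n^2)$ cannot be lowered to $o(n^2)$. This answers the three questions of Dorn et al.~\cite{DHS17}.

The constant in our exponent is large, and a practical algorithm for four or five agents would be welcome. It would also be interesting to know whether PID has a kernel of size polynomial in $k$ for each fixed $n$. Finally, one may ask whether the decomposition along narrow levels is useful for other control actions, such as adding or replacing items.

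\end{document}
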